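# Statistical query limits of clustering Gaussian mixtures by covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a mixture of centered Gaussian classes in $\mathbb R^p$, with weights at least $1/c$ and covariance matrices between $I/2$ and $I$, at pairwise Frobenius distance at least $\Delta$. Polynomially many observations suffice to cluster it once $\Delta$ is a large multiple of $\sqrt{\log c}$. We study the cost of doing so with statistical queries on pairs of observations, when $p=c$. We prove that this cost is polynomial in $c$ if and only if $\Delta$ is at least a fixed positive power of $c$. At polylogarithmic separation above $40\sqrt{\log c}$, it is quasi-polynomial. If classes of total weight $1/\Delta$ may violate the separation, the optimal cost is $c^{\Theta(\log c/\log\Delta)}$ for $\exp((\log c)^{1-\epsilon_0})\le\Delta\le c^{\epsilon_0}$, where $\epsilon_0>0$ is an absolute constant. A kernel learned from polynomial features attains this cost. The lower bounds come from a construction in which small changes of scale conceal large differences of covariance.

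**MSC2020 subject classifications:** Primary 62H30, 68Q17; secondary 60B20.

**Keywords and phrases:** Clustering, Gaussian mixtures, kernel methods, statistical queries, Gaussian calculus.

## 1. Introduction

**Motivation.** When the classes of a Gaussian mixture have the same mean, a clustering method must rely on their covariance matrices $C_a$. Kammoun and Couillet [14] asked how small a difference between these matrices a kernel method can resolve. They take a fixed number of classes, covariances of bounded spectral norm, and a sample size proportional to the dimension $p$. They show that the quadratic kernel matrix acquires informative eigenvectors when $\|C_a-C_{a'}\|_F$ is of order $p^{1/4}$.

An observer who knows the covariances needs much less. Quadratic tests tell $c$ classes apart at separation of order $\sqrt{\log c}$, in any dimension. The question behind [14] is how much of this discriminative power an efficient unsupervised method can recover.

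For classes that differ by their means, the answer is nearly all of it. Liu and Li [18] cluster Gaussians with identity covariance in time polynomial in $p$ and $c$ at separation $(\log c)^{1/2+\epsilon}$. One could expect the same for covariances, since $C_a$ is the mean of $xx^T$. Moreover, the classical hard Gaussian mixtures imitate many moments of a single Gaussian, and a nontrivial centered mixture cannot imitate even four [1].

We show that this expectation fails in the statistical query model. With many classes, a separation that grows like a power is necessary for polynomial cost.

**Contributions and summary of the results.** All weights are at least $1/c$. The lower bounds hold for $p\ge c$, with covariances of condition number at most two.

- There are mixtures with nearly equal weights, in which every two covariances are at distance at least $c^{\epsilon}$, on which an algorithm needs cost $c^{\Omega(1/\sqrt\epsilon)}$ to do noticeably better than guessing (Theorem 1). Here $\epsilon$ is any small constant, and it may also decrease like a small negative power of $\log c$.
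- If a vanishing fraction of the mass is exempt from the separation, the bound becomes $c^{\Omega(1/\epsilon)}$. The algorithm still fails on the separated classes (Theorem 2).
- A kernel learned from polynomials of degree $O(1/\epsilon)$ solves both problems at cost $p^{O(1/\epsilon)}$ (Theorem 3). For $p=c$, the exponent in Theorem 2 is therefore optimal up to a constant factor.

**Related works.** The random matrix analysis of kernel clustering in [4, 14] concerns a fixed number of classes. For many spherical classes, Regev and Vijayaraghavan [20] identified $\sqrt{\log c}$ as the separation at which polynomially many observations suffice. Sum-of-squares methods [12, 17] run in polynomial time at separation $c^\epsilon$, and implicit moment methods [5, 18] remain polynomial at polylogarithmic separation.

Statistical query lower bounds for Gaussian mixtures begin with Diakonikolas, Kane and Stewart [8]. The closest result to ours is due to Diakonikolas, Kane, Pittas and Zarifis [7]. They obtain cost $p^{\Omega(1/\epsilon)}$ for means at distance $c^\epsilon$ and an unknown common covariance. Both constructions use nonzero means to imitate Gaussian moments along a hidden subspace.

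For centered classes, Anderson, Bafna, Buhai, Kothari and Steurer [1] observed that this imitation is impossible. They cluster sufficiently separated centered mixtures at cost $p^{O(1)}f(c)$, with $f$ triply exponential. Polynomial dependence on $c$ is known for random or smoothed covariances [2, 11]. We know of no earlier superpolynomial lower bound for centered, well-conditioned classes separated in Frobenius norm.

We borrow three ideas. Matching moments by reweighting random Gaussian points comes from [7]. The proof of Lemma 1 uses the isolation argument of [16, 19]. Theorem 3 uses the filtering method of robust statistics [6, 21]. A trade-off of the same kind as Theorem 3 is known from applying sum-of-squares mean estimation to $xx^T$ [17]. We give a short direct proof so that the upper and lower bounds hold in the same model.

*Notations:* For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The Euclidean norm is $|\cdot|$, and $[N]=\{1,\dots,N\}$. For a power series $f$, we write $[f]_n$ for the sum of its terms of degree at most $n$. A monomial is *mixed* if it contains at least two distinct variables. The letters $K,K_0,K_1,K_2$ denote absolute constants.

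## 2. Assumptions and main results

Observations are drawn from $P=\sum_a w_a\,\mathcal N(0,C_a)$ on $\mathbb R^p$. We omit the factor $1/p$ that [14] places in the covariances.

**Assumption 1.** *For every class $a$, we have $w_a\ge1/c$ and $\frac12I\preceq C_a\preceq I$.*

**Assumption 2.** *There is a set $\mathcal G$ of at least two classes such that $\|C_a-C_{a'}\|_F\ge\Delta$ for all distinct $a,a'\in\mathcal G$.*

The mixture is *$\Delta$-separated* if $\mathcal G$ contains every class. It is *almost $\Delta$-separated* if the classes outside $\mathcal G$ have total weight at most $1/\Delta$.

We use the statistical query model [9, 15]. Since kernel methods compare observations, we allow queries on pairs [3, 10]. An algorithm of *cost* $Q$ adaptively submits at most $Q$ measurable functions $\phi:\mathbb R^p\times\mathbb R^p\to[-1,1]$. For each one, an oracle returns a number within $1/Q$ of $\int\phi\,d(P\otimes P)$. The algorithm may be randomized, and its other computations are free.

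Its output is a *kernel*, by which we mean any measurable $\kappa:\mathbb R^p\times\mathbb R^p\to[0,1]$. Let $\kappa_{aa'}=\mathbb E\,\kappa(x,x')$, where $x$ and $x'$ are independent and come from classes $a$ and $a'$. The *advantage* of $\kappa$ is

$$\operatorname{adv}(\kappa)=\frac1{|\mathcal G|}\sum_{a\in\mathcal G}\kappa_{aa}-\frac1{|\mathcal G|(|\mathcal G|-1)}\sum_{\substack{a,a'\in\mathcal G\\ a\ne a'}}\kappa_{aa'} .$$

A constant kernel has advantage zero. A clustering rule $\hat a$ that errs with probability at most $\epsilon$ on each class of $\mathcal G$, up to relabelling, gives the kernel $\mathbf 1\{\hat a(x)=\hat a(x')\}$, whose advantage is at least $1-4\epsilon$. An upper bound on the advantage therefore rules out clustering.

**Theorem 1** (All classes separated)**.** *There is an absolute constant $K$ with the following property. Let $j\ge4$, $c\ge\exp(j^K)$ and $p\ge c$ be integers, and put $\Delta=c^{1/(Kj^2)}$. For every algorithm of cost at most $c^{j/K}$, there are a $\Delta$-separated mixture satisfying Assumption 1 and a valid oracle for which the expected advantage is at most $1/\Delta$. The weights of this mixture are within a factor two of one another.*

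*Proof.* See Section 5.2. □

**Theorem 2** (Almost all classes separated)**.** *There is an absolute constant $K$ with the following property. Let $j\ge4$, $c\ge\exp(j^K)$ and $p\ge c$ be integers, and put $\Delta=c^{1/(Kj)}$. For every algorithm of cost at most $c^{j/K}$, there are an almost $\Delta$-separated mixture satisfying Assumption 1 and a valid oracle for which the expected advantage is at most $1/\Delta$.*

*Proof.* See Section 5.3. □

**Theorem 3** (A learned kernel)**.** *Let Assumption 1 hold. Let $t\ge1$ be an integer, let $0<\epsilon<1$, and suppose that*

$$\Delta\ge14\sqrt t\,(4c/\epsilon)^{1/t}. \tag{1}$$

*An algorithm of cost $(3p)^{6t}$ returns a kernel such that $\kappa_{aa}\ge1-\epsilon$ for every $a$, and $\kappa_{aa'}\le\epsilon$ whenever $\|C_a-C_{a'}\|_F\ge\Delta$.*

*Proof.* See Section 5.4. □

**Remark 1** (The mechanism)**.** Let $\xi$ be a standard Gaussian scalar and $A$ an independent standard Gaussian matrix. For vectors $u,v$ and numbers $\eta,\beta>0$,

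$$\mathbb E\exp\Big(\xi\big(\eta|u|^2-\beta|v|^2\big)+\sqrt{2\eta\beta}\;u^TAv\Big)=e^{\eta^2|u|^4/2}\,e^{\beta^2|v|^4/2}. \tag{2}$$

The exponent on the left describes a random covariance perturbation on two groups of coordinates. The right side shows no dependence between the groups. The off-diagonal block has many more entries than the diagonal, so its Frobenius norm can be large while that of the diagonal is small. The classes are then far apart, and the changes of scale that conceal them cannot be read from an observation.

**Remark 2** (Scope)**.** Theorems 1 and 2 are unconditional within the query model. They make no claim about algorithms with unrestricted access to individual observations. For fully separated mixtures with $\Delta=c^\epsilon$, the optimal exponent lies between the orders $1/\sqrt\epsilon$ and $1/\epsilon$, and we do not determine it.

## 3. Applications: the cost of clustering by covariance

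Take $p=c$. Let $Q_{\rm sep}(c,\Delta)$ be the least cost at which one algorithm achieves expected advantage at least $1/2$ on every $\Delta$-separated mixture satisfying Assumption 1, for every valid oracle. Define $Q_{\rm alm}(c,\Delta)$ in the same way for almost $\Delta$-separated mixtures.

**Corollary 1.** *There is an absolute constant $\epsilon_0>0$ such that the following hold as $c\to\infty$.*

*(i) For $\Delta=\Delta(c)$, we have $Q_{\rm sep}(c,\Delta)\le c^{O(1)}$ if and only if $\liminf\log\Delta/\log c>0$.*

*(ii) If $40\sqrt{\log c}\le\Delta\le\exp(\sqrt{\log c})$, then*
$$\exp\big((\log c)^{1+\epsilon_0}\big)\le Q_{\rm sep}(c,\Delta)\le\exp\big(7(\log c)^2\big).$$

*(iii) If $\exp((\log c)^{1-\epsilon_0})\le\Delta\le c^{\epsilon_0}$, then $Q_{\rm alm}(c,\Delta)=c^{\Theta(\log c/\log\Delta)}$.*

*Proof.* Take one $K\ge5$ valid for Theorems 1 and 2, and let $\epsilon_0=1/(4K)$. The upper bounds follow from Theorem 3 with $\epsilon=1/4$. Use $t=\lceil\log(16c)\rceil$ in (ii), and $t=\lceil2\log(16c)/\log\Delta\rceil$ in (i) and (iii).

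If the lower limit in (i) is not positive, then for each fixed $j$ Theorem 1 applies to infinitely many $c$. For (ii), use Theorem 1 with $j=\lfloor(\log c)^{1/K}\rfloor$. For (iii), use Theorem 2 with $j=\lfloor\log c/(K\log\Delta)\rfloor$. □

**Remark 3** (Polynomially many observations suffice)**.** Suppose the mixture is $\Delta$-separated. To a symmetric $D$ with $\|D\|\le1$ and $\|D\|_F\ge\Delta$, attach the test that rejects $(x,x')$ when $x^TDx-x'^TDx'>\|D\|_F^2/2$. Choose $c^2$ such tests so as to reject as many sample pairs as possible, and let $\kappa$ indicate that none rejects.

By (7) below, $\kappa_{aa}\ge1-c^2e^{-\Delta^2/64}$. Also by (7), the tests $D=C_a-C_{a'}$ would reject all but a fraction $e^{-\Delta^2/64}$ of the pairs from different classes. The rejection regions are unions of $c^2$ halfspaces in $xx^T-x'x'^T$, so their VC dimension is $O(c^2p^2\log c)$. With $\operatorname{poly}(p,c,1/\epsilon)$ independent pairs we thus get, with high probability,
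$$\kappa_{aa'}\le2c^4e^{-\Delta^2/64}+\epsilon\qquad(a\ne a').$$
This exhaustive search succeeds once $\Delta$ is a large multiple of $\sqrt{\log c}$. Corollary 1 therefore exhibits a gap between sample size and query cost.

**Remark 4** (From a kernel to clusters)**.** For a $\Delta$-separated mixture, evaluate the kernel of Theorem 3 on $n$ new observations and threshold it at $1/2$. By Markov's inequality, this gives their exact partition with probability at least $1-n^2\epsilon$.

## 4. Mathematical tools and preliminary results

### 4.1. Gaussian calculus

Let $\gamma$ be the standard Gaussian measure. The map
$$L\mapsto\int L(x)\,e^{u^Tx-|u|^2/2}\,d\gamma(x)$$
sends the Hermite polynomial of multi-index $\alpha$ to $u^\alpha$. It is an isometry from $L^2(\gamma)$ to power series with the norm $\|\sum f_\alpha u^\alpha\|^2=\sum\alpha!\,f_\alpha^2$. We identify a function with its series.

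For symmetric $D$, put $\omega_D(u)=u^TDu/2$. The density of $\mathcal N(0,I+D)$ with respect to $\gamma$ has series $e^{\omega_D}$. Diagonalizing $D$ gives

$$\|e^{\omega_D}\|^2=\det(I-D^2)^{-1/2}\le e^{\|D\|_F^2}\qquad\text{if }\|D\|^2\le1/2. \tag{3}$$

If $f(u)=\langle F,u^{\otimes n}\rangle$, then $\|f\|^2\le n!\,\|F\|_F^2$, with equality when the tensor $F$ is symmetric. Since $(2n)!\le4^nn!^2$, we obtain

$$\|\omega_{D_1}\cdots\omega_{D_n}\|\le n!\prod_{i=1}^n\|D_i\|_F, \tag{4}$$

$$\big\|e^{\omega_D}-[e^{\omega_D}]_{2J}\big\|\le2\|D\|_F^{J+1}\qquad\text{if }\|D\|_F\le1/2. \tag{5}$$

A standard complex Gaussian vector $\zeta$ satisfies $\mathbb E\,\zeta^\alpha\bar\zeta^{\alpha'}=\alpha!\,\mathbf 1\{\alpha=\alpha'\}$. So for $f$ homogeneous of degree $n$ and any real square matrix $S$,

$$\mathbb E|f(S\zeta)|^2=\|f\circ S\|^2\le\|S\|^{2n}\|f\|^2. \tag{6}$$

We also use three standard facts.

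1. A standard Gaussian vector in $\mathbb R^d$ has norm in $[\sqrt d/2,2\sqrt d]$, except with probability at most $2e^{-d/8}$.
2. A standard Gaussian $d_1\times d_2$ matrix with $d_1\le d_2$ has spectral norm at most $3\sqrt{d_2}$, except with probability at most $e^{-d_2/2}$.
3. A polynomial $f$ of degree at most $J$ satisfies $\|f\|_{L^8(\gamma)}\le7^{J/2}\|f\|_{L^2(\gamma)}$ (hypercontractivity, see [13]).

Finally, let $x,x'$ be independent observations from classes $a,a'$, and let $D$ be symmetric with $\|D\|\le1$. Put $Y=x^TDx-x'^TDx'-\operatorname{tr}D(C_a-C_{a'})$. This is a centered quadratic form in a standard Gaussian vector. Its matrix has spectral norm at most $1$ and squared Frobenius norm at most $2\|D\|_F^2$. Hence $\log\mathbb Ee^{sY}\le4s^2\|D\|_F^2$ for $|s|\le1/4$. Taking $s=\pm1/16$ gives

$$\mathbb P\big(\pm Y\ge\|D\|_F^2/2\big)\le e^{-\|D\|_F^2/64}. \tag{7}$$

### 4.2. Preliminary results

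The first lemma is the algebraic core of both lower bounds. Positive weights cannot cancel the fourth-order coefficient of a single variable. They can, however, produce arbitrary mixed coefficients of even degree.

**Lemma 1** (Cancellation with positive weights)**.** *For integers $r,J\ge2$ there is $\Gamma\le\exp((rJ)^{K_0})$ such that the following hold.*

*(a) There is a set $\Omega$ of at most $\Gamma$ real quadratic forms in $r$ variables, with coefficients bounded by $\Gamma$, that has this property. Let $F$ be any polynomial with coefficients in $[-1,1]$ whose monomials are mixed and of even degree at most $2J$. Then there are weights $\pi_\omega\in[1,\Gamma]$ such that $\big[\sum_{\omega\in\Omega}\pi_\omega e^{\omega}\big]_{2J}-F$ has no mixed monomial.*

*(b) There are a set $\Omega$ of at most $\Gamma$ polynomials $\omega(y,z)=s_1y+s_2z+qyz$, with $|s_1|,|s_2|\le\Gamma$ and $1\le q\le\Gamma$, weights $\pi_\omega\in[1,\Gamma]$, and polynomials $g_1,g_2$, such that $\Omega$ is nonempty and*
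$$\Big[\sum_{\omega\in\Omega}\pi_\omega e^{\omega(y,z)}\Big]_J=g_1(y)+(y-z)\,g_2(z).$$

*Proof.* See Appendix A.1. □

The second lemma replaces a Gaussian average by a finite one.

**Lemma 2** (Random quadrature)**.** *Let $\mathcal V$ be an $M$-dimensional space of polynomials of degree at most $J$ that contains the constants. Let $A^{(1)},\dots,A^{(n)}$ be independent with law $\gamma$, where $n\ge(20\cdot7^JM)^4$. With probability at least $3/4$, there are weights $\lambda_k\in[0.9/n,1.1/n]$ such that $\sum_k\lambda_kf(A^{(k)})=\int f\,d\gamma$ for all $f\in\mathcal V$.*

*Proof.* See Appendix A.2. □

## 5. Proof of the main results

### 5.1. Hiding a mixture whose low-order interactions are small

Consider a mixture $\sum_aw_a\,\mathcal N(0,I+D_a)$ on $\mathbb R^{b_0}\times(\mathbb R^b)^N$. Write $u=(u_0,u_1,\dots,u_N)$ for the blocks of variables; block $0$ may be empty. For $T\subset[N]$, let $D_a[T]$ be the principal submatrix of $D_a$ on the blocks $\{0\}\cup T$.

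The *$T$-interaction* of a series is the sum of its monomials that involve, among the blocks $1,\dots,N$, exactly those in $T$. Block $0$ may appear freely. Let $G_T$ be the $T$-interaction of $\sum_aw_ae^{\omega_{D_a}}$. The $G_T$ are orthogonal, and

$$\sum_{T\subset U}G_T=\sum_aw_a\,e^{\omega_{D_a[U]}}\qquad(U\subset[N]). \tag{8}$$

Let $j\ge4$ and $m\ge\max(N^2,2^{24})$ be integers, and let $\delta\le1/10$. The mixture, together with a set $\mathcal G$ of its classes, is a *template* if the following hold.

- **(T1)** $\|D_a\|\le1/3$ and $\|D_a[T]\|_F^2\le\delta^2(1+|T|)$ for all $a$ and $T$.
- **(T2)** $\|G_T\|\le m^{-j}$ whenever $2\le|T|\le j$.
- **(T3)** After their $(0,0)$ block is erased, the matrices $D_a$, $a\in\mathcal G$, are at Frobenius distance at least $\Delta_0$ from one another and from zero.

**Proposition 1.** *Given a template and $p\ge b_0+Nmb$, there is a finite family of centered Gaussian mixtures on $\mathbb R^p$ with the following properties. Each has $m$ copies of every class $a$, each of weight $w_a/m$. All covariances lie between $I/2$ and $I$, and the copies of the classes in $\mathcal G$ are at pairwise distance at least $3\Delta_0/4$. Every algorithm of cost at most $m^{j/24}$ has expected advantage at most $2\delta+48m^{-1/6}$ on these copies, for some member of the family and some valid oracle.*

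*Proof.* **The family.** Use one block of size $b_0$ and $Nm$ blocks of size $b$, indexed by $[N]\times[m]$. Any remaining coordinates are independent standard Gaussians. Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be permutations of $[m]$. Class $(a,k)$ has covariance $I$ plus the matrix $D_a$ placed on block $0$ and the blocks $(l,\sigma_l(k))$, $l\in[N]$.

Different copies share only block $0$, so (T3) gives separation $\Delta_0$. Multiplying all covariances by $3/4$ gives the stated bounds. This rescaling does not affect the query problem, and we ignore it below.

Let $L_\sigma$ be the density of the mixture with respect to $\gamma$. Write $L_\sigma=L_0+E_\sigma+R_\sigma$, collecting the interactions with $|T|\le1$, with $2\le|T|\le j$, and with $|T|>j$. Then
$$L_0=G_\emptyset(u_0)+\frac1m\sum_{l=1}^N\sum_{k=1}^mG_{\{l\}}(u_0,u_{l,k})$$
does not depend on $\sigma$. By (3), (8) and (T1),

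$$\sum_{T\subset U}\|G_T\|^2\le e^{\delta^2(1+|U|)}. \tag{9}$$

Hence $\|L_0\|^2\le e^{\delta^2}+(N/m)e^{2\delta^2}\le2$. By (T2), $\|E_\sigma\|\le N^jm^{-j}\le m^{-j/2}$.

**One query.** Let $\sigma,\sigma'$ be independent and uniform, and put $\varrho=\langle R_\sigma,R_{\sigma'}\rangle$. For $k,k'\in[m]$, the set $U=\{l:\sigma_l(k)=\sigma'_l(k')\}$ has a binomial size with parameters $N$ and $1/m$. The number $\varrho$ is the average over $k,k'$ of
$$\sum_{T\subset U,\ |T|>j}\|G_T\|^2\le2^{|U|}\,\mathbf 1\{|U|>j\}.$$
We have $\mathbb P(|U|=n)\le(N/m)^n$ and $16N/m\le m^{-1/3}$. Jensen's inequality then gives
$$\max(\mathbb E\varrho^2,\mathbb E\varrho^4)\le\sum_{n>j}(16N/m)^n\le m^{-j/3}.$$

Put $Z_\sigma=(L_0+R_\sigma)^{\otimes2}-L_0^{\otimes2}$. Since $R_\sigma$ is orthogonal to $L_0$, we have $\langle Z_\sigma,Z_{\sigma'}\rangle=2\|L_0\|^2\varrho+\varrho^2$. For a fixed query $\phi$, the Cauchy–Schwarz inequality yields
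$$\mathbb E\langle\phi,Z_\sigma\rangle^2=\langle\phi\otimes\phi,\mathbb E\,Z_\sigma\otimes Z_\sigma\rangle\le\big(\mathbb E\langle Z_\sigma,Z_{\sigma'}\rangle^2\big)^{1/2}\le6m^{-j/6}.$$
Because $L_\sigma$ is a probability density, the $L^1$ distance between $L_\sigma^{\otimes2}$ and $(L_\sigma-E_\sigma)^{\otimes2}$ is at most $2\|E_\sigma\|+\|E_\sigma\|^2\le3m^{-j/2}$. With $Q=m^{j/24}$, this is at most $1/(2Q)$. Therefore

$$\mathbb P_\sigma\big(|\langle\phi,L_\sigma^{\otimes2}-L_0^{\otimes2}\rangle|>1/Q\big)\le24Q^2m^{-j/6}. \tag{10}$$

**Adaptive queries.** Let the oracle answer $\langle\phi,L_0^{\otimes2}\rangle$ whenever this is valid, and the exact value otherwise. Fix the random seed of the algorithm. Feeding it the answers $\langle\phi,L_0^{\otimes2}\rangle$ produces at most $Q$ queries and a kernel $\kappa^0$, none of which depends on $\sigma$. By (10), the actual output equals $\kappa^0$ except with probability at most $24Q^3m^{-j/6}\le24m^{-1/6}$.

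**A fixed kernel.** Fix two classes of the large mixture, equal or not. Let $\bar L$ be the density of a pair drawn from them, averaged over $\sigma$. The densities of one class $(a,k)$ under $\sigma$ and $\sigma'$ have inner product $\|e^{\omega_{D_a[U]}}\|^2\le e^{\delta^2(1+|U|)}$, where $U$ is taken with $k'=k$. By the Cauchy–Schwarz inequality,
$$\|\bar L\|^2\le\mathbb E\,e^{2\delta^2(1+|U|)}\le\exp\Big(2\delta^2+\frac Nm\big(e^{2\delta^2}-1\big)\Big)\le1+4\delta^2.$$
So this pair is within total variation distance $\delta$ of $\gamma\otimes\gamma$. It follows that $\mathbb E_\sigma\operatorname{adv}(\kappa^0)\le2\delta$.

The advantage lies in $[-1,1]$, so the actual output has mean advantage at most $2\delta+48m^{-1/6}$. Average over the seed, and choose a $\sigma$ that does not exceed this mean. □

**Convention.** In the next two sections, $\Gamma$ denotes a number between $1$ and $\exp(j^{O(1)})$ that may change at each of its finitely many occurrences. The size parameter, $b$ or $h$, is an integer at least $\exp(j^{K_1})$. We take $K_1$ so large that every $\Gamma$ is at most the $1/100$-th power of this parameter.

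### 5.2. Proof of Theorem 1

We build a template with no block $0$ and with
$$N=b^j,\qquad m=b^{j^2},\qquad J_0=4j^2,\qquad J=8j^3,\qquad\eta=b^{-3/4}.$$

#### 5.2.1. Step 1: The classes

Take $\Omega$ and $\pi$ from Lemma 1(b), with $r=2$. Normalize $\pi$ to a probability, and rescale $g_1,g_2$ accordingly. Then $\pi_\omega\ge1/\Gamma$.

Write a $b\times Nb$ matrix as $A=(A_1,\dots,A_N)$, with square blocks. Let $\mathcal V$ be spanned by the monomials in its entries that have degree at most $J_0$ and involve at most $j$ blocks. Then
$$\dim\mathcal V\le(N+1)^j(jb^2+1)^{J_0}\le m^{14}.$$

For each $\omega=(s_1,s_2,q)\in\Omega$, draw an independent batch of $\lceil\pi_\omega m^{60}\rceil$ standard Gaussian matrices $A$. With probability at least $(3/4)^\Gamma$, every batch has quadrature weights $\lambda_A$ for $\mathcal V$, by Lemma 2. We also require

$$\|A\|\le3\sqrt{Nb},\qquad\frac b2\le\|A_l\|_F\le2b,\qquad\big\|\sqrt q\,A_l-\sqrt{q'}A'_l\big\|_F\ge\frac b2 \tag{11}$$

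for all $l$ and all distinct drawn matrices $A,A'$, where $q,q'\ge1$ belong to their batches. Condition (11) fails with probability at most $m^{O(1)}e^{-b^2/8}$, which is less than $(3/4)^\Gamma$. Fix a draw that has both properties.

Put $y_l=|u_l|^2$ and $z=N^{-1}\sum_ly_l$. A class is a triple $(i,\omega,A)$, with $i\in[N]$ and $A$ in the batch of $\omega$. Its weight is $\pi_\omega\lambda_A/N$, and its matrix $D$ is defined by

$$\omega_D=\mu+\vartheta,\qquad\mu=\eta(s_1y_i+s_2z),\qquad\vartheta=\eta\sqrt{2q/N}\sum_{l=1}^Nu_i^TA_lu_l. \tag{12}$$

The weights are within a factor two of one another, and each is at least $m^{-62}$. Let $\mathcal G$ contain all classes.

#### 5.2.2. Step 2: Norms and separation

By (11), $\|D\|\le\Gamma\eta\sqrt b=\Gamma b^{-1/4}$. On the blocks of a set $T$, the matrices of $\mu$ and $\vartheta$ have Frobenius norms at most

$$\Gamma b^{-1/4}\qquad\text{and}\qquad\Gamma\eta b\sqrt{|T|/N}=\Gamma b^{1/4-j/2}\sqrt{|T|}, \tag{13}$$

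respectively. Thus (T1) holds with $\delta=b^{-1/5}$.

For $l\ne i$, the $(i,l)$ block of $D$ is $\eta\sqrt{2q/N}A_l$. Compare it with the same block for another class $(i',\omega',A')$, where $l\notin\{i,i'\}$. The latter block is zero if $i'\ne i$, and it is $\eta\sqrt{2q'/N}A'_l$ if $i'=i$. In both cases (11) gives
$$\|D-D'\|_F^2\ge2(N-2)\,\frac{2\eta^2}N\,\frac{b^2}4\ge\frac{\sqrt b}2 .$$
The same bound holds for $\|D\|_F^2$. Thus (T3) holds with $\Delta_0=b^{1/4}/2$.

#### 5.2.3. Step 3: Interactions

Fix $T$ with $2\le|T|\le j$, and set $u_l=0$ for $l\notin T$. Let $\mathbb E$ denote the average over classes. Let $\mathbb E_*$ denote the same average with $A$ replaced by a standard Gaussian matrix.

Given $i$ and $\omega$, the variable $\vartheta$ is then Gaussian with variance $2q\eta^2y_iz$. By Lemma 1(b),

$$\mathbb E_*\big[e^{\mu+\vartheta}\big]_{2J}=\frac1N\sum_{i=1}^N\Big(g_1(\eta y_i)+\eta(y_i-z)\,g_2(\eta z)\Big)=\frac1N\sum_{i=1}^Ng_1(\eta y_i), \tag{14}$$

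because $z$ is the mean of the $y_i$. No monomial on the right involves two blocks. By (8), it follows that
$$\|G_T\|\le\big\|\mathbb E\,e^{\mu+\vartheta}-\mathbb E_*[e^{\mu+\vartheta}]_{2J}\big\|.$$

Expand in the terms $\mu^n\vartheta^{n'}/(n!\,n'!)$. There are three kinds.

- If $n+n'\le J$ and $n'\le J_0$, the coefficients are polynomials of degree at most $J_0$ in $(A_l)_{l\in T}$. They belong to $\mathcal V$, so the two averages agree.
- If $n+n'\le J$ and $n'>J_0$, use (4) and (13). Under $\mathbb E_*$, use also $\mathbb E_*\big(\sum_{l\in T}\|A_l\|_F^2\big)^{n'/2}\le\Gamma b^{n'}$. These terms contribute at most $\Gamma b^{(1/4-j/2)J_0}\le\Gamma b^{-7j^3/4}$.
- The terms with $n+n'>J$ occur only under $\mathbb E$. Since $\|D[T]\|_F\le b^{-1/5}$, they contribute at most $2b^{-8j^3/5}$, by (5).

The total is at most $b^{-j^3}=m^{-j}$, which proves (T2).

#### 5.2.4. Concluding

Proposition 1 now gives mixtures with weights at least $m^{-K_2}$ in every dimension $p\ge m^{K_2}$, where $K_2=63$. They are $b^{1/6}$-separated. At cost $m^{j/24}$, the advantage is at most $2b^{-1/5}+48m^{-1/6}\le b^{-1/6}$.

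Take $b=\lfloor c^{1/(K_2j^2)}\rfloor$. If $c\ge\exp(j^K)$ and $K$ is large, then $b\ge\exp(j^{K_1})$ and $\sqrt c\le m^{K_2}\le c$. Hence $b^{1/6}\ge c^{1/(Kj^2)}$ and $m^{j/24}\ge c^{j/K}$, provided $K\ge48K_2$. □

### 5.3. Proof of Theorem 2

We now use a quadrature of degree only $O(j)$, and cancel its error with additional classes of small total weight. Put
$$b_0=N=h^8,\quad b=1,\quad m=h^{4j},\quad J=8j^2,\quad\eta=h^{-5},\quad\beta=h^{-10},\quad\theta=\sqrt{2\eta\beta}.$$
Write $y=|u_0|^2$ and $z=\sum_{l=1}^Nu_l^2$. The *outer degree* of a monomial is its degree in $u_1,\dots,u_N$.

#### 5.3.1. Step 1: The separated classes

By Lemma 2, there is a law for a scalar $\xi$ that has the first $J$ standard Gaussian moments and at most $\Gamma$ atoms, each of absolute value at most $\Gamma$ and mass at least $1/\Gamma$.

For each atom, draw an independent batch of $h^{400j}$ standard Gaussian $N\times N$ matrices $A$, with columns $A_l$. The polynomials of degree at most $5j$ in $A$ form a space of dimension at most $h^{85j}$. As in Section 5.2.1, we can fix a draw such that every batch has quadrature weights for this space, and
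$$\|A\|\le3h^4,\qquad h^4/2\le|A_l|\le2h^4,\qquad|A_l-A'_l|\ge h^4/2$$
for all $l$ and all distinct $A,A'$.

This defines a probability $\pi(\xi,A)$ whose atoms have mass at least $h^{-401j}$. The classes in $\mathcal G$ have these weights, and

$$\omega_D=\xi(\eta y-\beta z)+\theta\sum_{l=1}^Nu_l\,A_l^Tu_0. \tag{15}$$

Since $2\theta^2Nh^8/4=h$, they satisfy (T3) with $\Delta_0=\sqrt h$. They also satisfy $\|D\|\le\Gamma/h$ and $\|D[T]\|_F\le\Gamma h^{-1}\sqrt{1+|T|}$.

#### 5.3.2. Step 2: The terms to be cancelled

Fix $T$ with $2\le|T|\le j$, and put $v_l=A_l^Tu_0/|A_l|$. For the class (15), the $T$-interaction of $e^{\omega_D}$ is $e^{\xi\eta y}f_{\xi,A,T}$, where
$$f_{\xi,A,T}=\prod_{l\in T}\Big(\exp\big(-\xi\beta u_l^2+\theta|A_l|\,u_lv_l\big)-1\Big).$$
Let $g_T$ be the $T$-interaction of $e^{\beta^2z^2/2}$.

If $\xi$ and $A$ were Gaussian, identity (2) would make the mean of $e^{\xi\eta y}(f_{\xi,A,T}-g_T)$ vanish. A coefficient of total degree at most $2J$ and outer degree at most $5j$ has degree at most $J$ in $\xi$ and at most $5j$ in $A$. Therefore

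$$\sum_{\xi,A}\pi(\xi,A)\,e^{\xi\eta y}\,(f_{\xi,A,T}-g_T) \tag{16}$$

has no term of total degree at most $2J$ and outer degree at most $5j$.

Let $F_{\xi,A,T}$ be the sum of two polynomials in the $2|T|$ variables $(u_l,v_l)_{l\in T}$:

- the terms of $g_T$ of outer degree at most $5j$;
- the terms of $[f_{\xi,A,T}]_{2J}$ of outer degree greater than $5j$.

Its monomials have even degree at most $2J$ and contain every $u_l$, $l\in T$. In particular, they are mixed.

Express $F_{\xi,A,T}$ in the variables $\tilde u_l=u_l/\sqrt h$ and $\tilde v_l=v_l/\sqrt h$. We have $\beta h=(hN)^{-1}=h^{-9}$ and $\theta|A_l|h\le h^{-2}$. So the coefficients of the first part are at most $\Gamma(hN)^{-|T|}$ in absolute value, and those of the second are at most $\Gamma h^{-10j}$. All are thus bounded by $\rho_T=\Gamma(hN)^{-|T|}$.

#### 5.3.3. Step 3: The additional classes

For each $(\xi,A,T)$, apply Lemma 1(a) to $-F_{\xi,A,T}/\rho_T$ in the variables $(\tilde u_l,\tilde v_l)_{l\in T}$. For each resulting form $\omega$, add a class with
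$$\omega_D=\xi\eta y+\omega(\tilde u,\tilde v)\qquad\text{and weight}\qquad\pi(\xi,A)\,\rho_T\,\pi_\omega .$$

These classes satisfy $\|D\|_F\le\Gamma/h$. Each has weight at least $h^{-410j}$, and their total weight is at most
$$\Gamma\sum_{n\ge2}N^n(hN)^{-n}\le1/h.$$
Normalize all weights to sum to one. Condition (T1) holds with $\delta=h^{-3/4}$.

Now fix $T$ with $2\le|T|\le j$, and consider only terms of total degree at most $2J$. The classes added for a set $T'\ne T$ contribute nothing to the $T$-interaction. Those added for $T$ contribute $-\sum\pi(\xi,A)e^{\xi\eta y}F_{\xi,A,T}$. Up to normalization, $[G_T]_{2J}$ therefore equals
$$\Big[\sum_{\xi,A}\pi(\xi,A)\,e^{\xi\eta y}\,(f_{\xi,A,T}-F_{\xi,A,T})\Big]_{2J}.$$
The terms of outer degree greater than $5j$ vanish by the definition of $F_{\xi,A,T}$. The others vanish by (16). Hence $[G_T]_{2J}=0$.

Every class has $\|D[T]\|_F\le h^{-3/4}$, so (5) and (8) give
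$$\|G_T\|\le2h^{-6j^2}\le m^{-j}.$$
This proves (T2).

#### 5.3.4. Concluding

Proposition 1 gives mixtures with weights at least $h^{-415j}$ in every dimension $p\ge h^{415j}$. They are almost $h^{1/3}$-separated. At cost $m^{j/24}=h^{j^2/6}$, the advantage is at most $2h^{-3/4}+48m^{-1/6}\le h^{-1/3}$.

Take $h=\lfloor c^{1/(415j)}\rfloor$. For $K$ large and $c\ge\exp(j^K)$, we have $h\ge\exp(j^{K_1})$ and $h\ge c^{1/(830j)}$. The theorem follows. □

### 5.4. Proof of Theorem 3

We may assume $\Delta^2\le p$. Otherwise no two classes are at distance $\Delta$, and $\kappa=1$ works. Condition (1) implies $\Delta^2\ge392\log(4c/\epsilon)$.

Represent a pair of observations by $z=x+\imath x'\in\mathbb C^p$. Let $\Phi(z)=(z^\alpha/\sqrt{\alpha!})_{|\alpha|=2t}$, a vector of dimension $d\le p^{2t}$. Real unit vectors in $\mathbb R^d$ correspond to real homogeneous polynomials $f$ of degree $2t$ with $\|f\|=1$. Put
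$$R=(8p)^{2t},\qquad\tau=2\cdot4^t/\epsilon .$$
When $|z|^2\le8p$, every such $f$ satisfies $|f(z)|^2\le|\Phi(z)|^2\le R$.

**The algorithm.** Start from $\kappa=\mathbf 1\{|z|^2\le8p\}$ and repeat the following steps.

1. Estimate the symmetric matrix $\mathbb E[\kappa\,\Re(\Phi\Phi^H)]$ entrywise to accuracy $\tau/d$, hence in spectral norm to accuracy $\tau$.
2. Stop if the largest eigenvalue of the estimate is at most $2\tau$.
3. Otherwise let $f$ be a leading unit eigenvector, and multiply $\kappa$ by $1-|f(z)|^2/R$.

At each update $\mathbb E[\kappa|f|^2]\ge\tau$, so $\mathbb E\kappa$ drops by at least $\tau/R$. There are thus at most $R/\tau$ updates. Each entry, divided by $R$, is a valid query. The cost is at most $2d^2R\le(3p)^{6t}$. On termination,

$$\mathbb E\big[\kappa|f|^2\big]\le3\tau\qquad\text{for every unit }f. \tag{17}$$

**Equal classes.** If $x$ and $x'$ both come from class $a$, then $z$ has the law of $(2C_a)^{1/2}\zeta$. By (6), $\mathbb E|f(z)|^2\le4^t$ for every unit $f$. Also $\mathbb P(|z|^2>8p)\le2^pe^{-2p}\le\epsilon/2$. Summing the losses over all updates gives
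$$1-\kappa_{aa}\le\frac\epsilon2+\frac R\tau\cdot\frac{4^t}R=\epsilon .$$

**Distant classes.** Let $D=C_a-C_{a'}$ and $S=\|D\|_F^2\ge\Delta^2$. Apply (3) to $\sqrt{t/S}\,D$ and keep only the term of degree $2t$. This gives
$$\|\omega_D^t\|^2\le t!^2(eS/t)^t\le(etS)^t.$$

We have $2\Re\,\omega_D(z)=x^TDx-x'^TDx'$. By (7), this is at least $S/2$ except with probability at most $e^{-\Delta^2/64}$. When it is, the unit polynomial $f=\omega_D^t/\|\omega_D^t\|$ satisfies
$$|f(z)|^2\ge\frac{(S/4)^{2t}}{(etS)^t}\ge\Big(\frac{\Delta^2}{44t}\Big)^t .$$
The pair of classes has probability at least $c^{-2}$. So (17) and (1) yield
$$\kappa_{aa'}\le e^{-\Delta^2/64}+3\tau c^2\Big(\frac{44t}{\Delta^2}\Big)^t\le\epsilon .\qquad\square$$

## Appendix A. Proof of the preliminary results

### A.1. Proof of Lemma 1

Here $\Gamma$ denotes a number at most $\exp((rJ)^{O(1)})$ that may change between occurrences. In case (b) we take $r=2$. Let $H_\alpha(\omega)$ be the coefficient of the monomial of multi-index $\alpha$ in $e^\omega$.

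In case (a), let $\mathcal A$ be the set of mixed multi-indices of even degree at most $2J$. In case (b), let it be the set of all multi-indices of degree at most $J$.

**Step 1: Every mixed coefficient takes both signs.** For each mixed $\alpha\in\mathcal A$, we give a random $\omega$ with $\mathbb EH_\alpha(\omega)=0$.

In case (b), suppose $1\le\alpha_1\le\alpha_2$; the other case is symmetric. Let $X$ have the Gamma law with shape $\alpha_2-\alpha_1+1$ and scale one, and take $\omega=-Xy+z+yz$. Since $\mathbb EX^{\alpha_1-l}=(\alpha_2-l)!/(\alpha_2-\alpha_1)!$,

$$\mathbb EH_\alpha(\omega)=\sum_{l=0}^{\alpha_1}\frac{\mathbb E(-X)^{\alpha_1-l}}{l!\,(\alpha_1-l)!\,(\alpha_2-l)!}=\frac{(1-1)^{\alpha_1}}{\alpha_1!\,(\alpha_2-\alpha_1)!}=0. \tag{18}$$

In case (a), suppose first that all entries of $\alpha$ are even. Renumber the variables so that $2\le\alpha_1\le\alpha_2$. Let $X$ have shape $(\alpha_2-\alpha_1)/2+1$, let $\xi$ be an independent standard Gaussian, and take
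$$\omega=-Xu_1^2+u_2^2+\dots+u_r^2+\sqrt2\,\xi u_1u_2 .$$
Averaging over $\xi$ replaces $e^{\sqrt2\xi u_1u_2}$ by $e^{u_1^2u_2^2}$, and (18) applies to $(\alpha_1/2,\alpha_2/2)$. If instead some entry, say $\alpha_1$, is odd, take $\omega=(\pm u_1+u_2+\dots+u_r)^2$ with a uniform sign.

In every case, $Y=\alpha!H_\alpha(\omega)$ is a nonzero polynomial with integer coefficients in independent variables whose moments are integers. Hence $\mathbb EY^2\ge1$. Also $\mathbb EY^4\le\Gamma$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^4)^{-1/2}$. As $\mathbb EY=0$, the positive and negative parts of $Y$ both have mean at least $1/\Gamma$.

By the Markov and Cauchy–Schwarz inequalities, at most half of these means comes from the event that a coefficient of $\omega$ exceeds a larger $\Gamma$ in absolute value. We obtain deterministic $\omega_\alpha^+$ and $\omega_\alpha^-$, with coefficients bounded by $\Gamma$, and a number $\Lambda\le\Gamma$, such that
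$$|\mathcal A|\le\Lambda,\qquad\pm H_\alpha(\omega^\pm_\alpha)\ge1/\Lambda,\qquad|H_{\alpha'}(\omega^\pm_\alpha)|\le\Lambda\quad(\alpha'\in\mathcal A).$$

**Step 2: Rescaling isolates one coefficient.** For $\nu\in\mathbb Z^r$, let $\omega^\nu$ be $\omega$ with its $i$-th variable multiplied by $e^{\nu_i}$. Then $H_\alpha(\omega^\nu)=e^{\alpha\cdot\nu}H_\alpha(\omega)$. Put
$$\ell=\lceil\log(2\Lambda^3)\rceil,\qquad W=2r(2J+1)^2(2\ell+1),\qquad\mathcal B=\{W+1,\dots,2W\}\times[W]^{r-1}.$$
Let $\Omega$ consist of all $(\omega^\pm_\alpha)^\nu$ with $\nu\in\mathcal B$. Since $W\le(rJ)^{O(1)}$, this set has the required size and coefficient bounds. In case (b), $q=e^{\nu_1+\nu_2}\ge1$.

Let $(\varphi_\alpha)_{\alpha\in\mathcal A}$ be real numbers with $\max|\varphi_\alpha|=1$. We claim that for some $\nu\in\mathcal B$, one of the numbers $\log|\varphi_\alpha|+\alpha\cdot\nu$ exceeds all the others by more than $\ell$.

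Choose $\nu$ uniformly. Fix $i$ and all coordinates other than $\nu_i$. Group the $\alpha$ with $\varphi_\alpha\ne0$ by the value of $\alpha_i$. The maximum over each group is an affine function of $\nu_i$, and these at most $2J+1$ functions have distinct integer slopes. Two of them are within $\ell$ of each other for at most $2\ell+1$ values of $\nu_i$. By the choice of $W$, some $\nu$ avoids all such near ties, for every $i$. Two distinct multi-indices differ in some coordinate, so this $\nu$ proves the claim.

Suppose that the dominant $\alpha$ is mixed. Take $\omega=(\omega_\alpha^\pm)^\nu$ with the sign of $\varphi_\alpha$. Since $|\varphi_\alpha|e^{\alpha\cdot\nu}\ge1$,

$$\sum_{\alpha'\in\mathcal A}\varphi_{\alpha'}H_{\alpha'}(\omega)\ge|\varphi_\alpha|e^{\alpha\cdot\nu}\big(\Lambda^{-1}-\Lambda^2e^{-\ell}\big)\ge\frac1{2\Lambda}. \tag{19}$$

**Step 3: Convexity.** In case (a), let $V(\omega)=(H_\alpha(\omega))_{\alpha\in\mathcal A}$. In case (b), let $V(\omega)$ have the coordinates
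$$H_\alpha(\omega)\quad(\alpha\in\mathcal A,\ \alpha_1\ge2,\ \alpha_2\ge1),\qquad H_{(1,n-1)}(\omega)+H_{(0,n)}(\omega)\quad(2\le n\le J).$$
The identity in (b) holds for some $g_1,g_2$ exactly when $\sum\pi_\omega V(\omega)=0$.

Consider a linear functional of $V$ whose largest coefficient has absolute value one, and write it as $\sum\varphi_\alpha H_\alpha$. In case (a), the dominant index of Step 2 is mixed by the definition of $\mathcal A$. In case (b), the only unmixed indices that can occur are $(0,n)$ with $n\ge2$. Such an index cannot dominate, because $\varphi_{(0,n)}=\varphi_{(1,n-1)}$ and $\nu_1>\nu_2$. So (19) applies in both cases.

By the separation theorem, the convex hull of $V(\Omega)$ contains the $\ell_1$ ball of radius $1/(2\Lambda)$ about the origin. Every vector $v$ is therefore a nonnegative combination of the $V(\omega)$ with total mass $2\Lambda\|v\|_1$.

Apply this to $v=v_0-\sum_{\omega\in\Omega}V(\omega)$, where $v_0$ is the coefficient vector of $F$ in case (a), and $v_0=0$ in case (b). Adding one to each weight gives $\pi_\omega\in[1,\Gamma]$ with $\sum\pi_\omega V(\omega)=v_0$. □

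### A.2. Proof of Lemma 2

Let $\psi=(\psi_1,\dots,\psi_M)^T$ be an orthonormal basis of $\mathcal V$ in $L^2(\gamma)$, with $\psi_1=1$. Put $B=7^JM$ and $S=n^{-1}\sum_k\psi(A^{(k)})\psi(A^{(k)})^T$.

Hypercontractivity gives $\mathbb E|\psi|^8\le B^4$, and hence $\mathbb E\|S-I\|_F^2\le B^2/n$. By Markov's inequality, with probability at least $3/4$,
$$\|S-I\|\le B\sqrt{8/n}\le\frac12\qquad\text{and}\qquad\max_k|\psi(A^{(k)})|\le(8n)^{1/8}\sqrt B .$$

On this event, set $\lambda_k=n^{-1}\psi(A^{(k)})^TS^{-1}e_1$, where $e_1$ is the first coordinate vector. Then $\sum_k\lambda_k\psi(A^{(k)})=e_1=\int\psi\,d\gamma$. Moreover,
$$|n\lambda_k-1|\le2\|S-I\|\,|\psi(A^{(k)})|\le8B^{3/2}n^{-3/8}\le\frac1{10}.\qquad\square$$
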